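# Log-Domain Smoothing and the Manifold Hypothesis: Sharp Rates of Geometry-Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score is a simple model of the regularisation that allows diffusion models to generalise. Farghly, Potaptchik, Howard, Deligiannidis and Pidstrigach showed that, for data on a manifold, a generic smoothing kernel behaves like one that smooths only along the manifold. Their Rényi divergence bound is linear in $K/\tau$, the ratio of the normal scale of the kernel to the reach, and it requires the normal displacement to be almost surely small. We determine the sharp rate. It is quadratic in $K/\tau$ when the divergence is small, its sample-size term has twice the earlier exponent, and it needs only a second moment of the kernel, of any size. A lower bound matches it up to a universal constant. For Gaussian kernels we prove a stronger bound, which decreases with the ambient dimension and allows the smoothing noise to be far longer than the reach.

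## 1 Introduction: Smoothing, curvature and rates

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data in $\mathbb R^d$ by reversing the noising process
$$\mathrm dX_t=-\alpha X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \alpha\ge0 .$$
Started from a training set $x_1,\dots,x_N$, this process has a Gaussian mixture density $\hat p_t$. The empirical score matching loss is minimised by $\nabla\log\hat p_t$, and a sampler driven by that score returns the training points. Generalisation must therefore come from some departure from the minimiser.

One tractable departure is to average the score against a probability kernel $k$. With early stopping at time $\epsilon$, this motivates the *log-domain smoothed density*
$$\hat p^k_\epsilon(x)\propto\exp\Big(\int\log\hat p_\epsilon(y)\,k_x(\mathrm dy)\Big). \tag{1}$$

Farghly et al. (2025) study (1) for data on a $d^*$-dimensional manifold $\mathcal M$ of reach $\tau$, with density at least $c_\mu$. They compare $k$ with a kernel $k^{\mathcal M}$ that smooths only within level sets of the distance to $\mathcal M$. Suppose that $k$ changes this distance by at most $K$ in root mean square, and by at most $K_{\max}<\tau/96$ almost surely. Their Theorem 3.6 states that, for $q\le1+\tau/(96K)$, large $N$ and small $\epsilon$,
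$$D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\,\big\|\,\hat p^k_\epsilon\big)\lesssim\frac K\tau\max\Big\{d^*+1,\ (c_\mu^2N)^{-1/d^*}\epsilon^{-1}\Big\} \tag{2}$$
with high probability, up to logarithmic factors. They leave open both a matching lower bound and the relaxation of the smallness assumption on the kernel.

We resolve both questions. Ignoring logarithms and an exponentially small remainder, the worst-case divergence is
$$\min\{\eta,\ q\eta^2\},\qquad \eta=\frac{Kd^*}{\tau}\max\Big\{1,\ (c_\mu N)^{-2/d^*}\epsilon^{-1}\Big\}.$$
The upper bound holds for every $K$ and does not involve $K_{\max}$ (Theorem 3.2). The lower bound holds for $K\le\tau$ (Theorem 3.3). We then treat the Gaussian kernel $\mathcal N(x,\sigma^2I_d)$, which (2) excludes and for which $K$ grows like $\sigma\sqrt d$. Here we obtain a bound proportional to $\sigma^2/(\tau^2d)$, up to intrinsic and logarithmic factors (Theorem 4.1).

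## 2 Convexity controls the effect of curvature

In this section, we fix the setting and describe the observation behind the upper bounds.

### 2.1 The adapted kernel smooths along level sets

Rényi divergences are invariant under dilation, so we rescale space by $e^{\alpha\epsilon}$ to undo the contraction of the noising process. Kernels are always expressed in these coordinates, in which
$$\hat p_\epsilon=\frac1N\sum_{i=1}^N\mathcal N(x_i,s^2I_d),\qquad s^2=\frac{e^{2\alpha\epsilon}-1}{\alpha}\quad(s^2=2\epsilon\text{ if }\alpha=0).$$
We write $|\cdot|$ for the Euclidean norm and $D(x)=\operatorname{dist}(x,\mathcal M)$.

**Assumption 2.1.** The set $\mathcal M\subset\mathbb R^d$ is a smooth compact submanifold without boundary, of dimension $d^*\ge1$ and reach at least $\tau>0$. The $x_i$ are independent draws from a measure $\mu$ on $\mathcal M$ whose density with respect to volume is at least $c_\mu>0$.

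**Assumption 2.2.** For every $x\in\mathbb R^d$ and $Y\sim k_x$, we have $\mathbb E|D(Y)-D(x)|^2\le K^2$.

Following Farghly et al. (2025), set
$$r(x)=\big(\mathbb E_{Y\sim k_x}D(Y)^2\big)^{1/2},\qquad\mathcal M_r=\{y:D(y)=r\}.$$
The adapted kernel $k_x^{\mathcal M}$ is the law of $\tilde Y$, a nearest point to $Y\sim k_x$ in $\mathcal M_{r(x)}$. Ties may be broken in any measurable way. We will bound
$$\mathcal D_q(k)=\max\Big\{D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\|\hat p_\epsilon^k\big),\ D_q\big(\hat p_\epsilon^k\|\hat p_\epsilon^{k^{\mathcal M}}\big)\Big\}.$$

### 2.2 The residual log-density is convex along normal lines

Up to a constant, $\log\hat p_\epsilon=-D^2/2s^2+G$, where
$$G(y)=\log\frac1N\sum_i\exp\Big(-\frac{|y-x_i|^2-D(y)^2}{2s^2}\Big)\le0 .$$
Thus $\hat p^k_\epsilon$ and $\hat p_\epsilon^{k^{\mathcal M}}$ are proportional to
$$f(x)=e^{-r(x)^2/2s^2+\mathbb EG(Y)}\qquad\text{and}\qquad\tilde f(x)=e^{-r(x)^2/2s^2+\mathbb EG(\tilde Y)}, \tag{3}$$
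respectively. As in Farghly et al. (2025), the quadratic terms cancel in the log-ratio, leaving
$$\Delta(x)=\mathbb E\big[G(Y)-G(\tilde Y)\big].$$

We control $\Delta$ using the single statistic
$$\Lambda_S=-\min_{p\in\mathcal M}G(p),$$
which measures how poorly the data cover $\mathcal M$ at resolution $s$. On a normal segment of length $2\tau$ centred on $\mathcal M$, the function $G$ is a log-sum-exp of affine functions and hence convex. It is nonpositive, and it is at least $-\Lambda_S$ at the midpoint. Its slope on the middle half is therefore $O(\Lambda_S/\tau)$. The estimate persists when $Y$ lands beyond the reach, since $G(Y)$ is still nonpositive. This is why no almost sure bound on the kernel is needed.

## 3 Sharp geometry-adaptivity of log-domain smoothing

Throughout, $c$ and $C$ denote positive universal constants, and
$$\Phi_q(\eta)=\min\{\eta,q\eta^2\}.$$

### 3.1 Warm-up: a fixed dataset

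We first give a deterministic statement. Let $K_0^2=\sup_x\operatorname{Var}_{Y\sim k_x}D(Y)$, so that $K_0\le K$.

**Proposition 3.1.** *Let $\mathcal M$ be as in Assumption 2.1, let $x_1,\dots,x_N\in\mathcal M$ be arbitrary, and let $k$ satisfy Assumption 2.2. If $q\ge1$, $\Lambda\ge\Lambda_S$ and $s^2(d+q\Lambda)\le\tau^2/512$, then*
$$\mathcal D_q(k)\le\min\{2b,qb^2\}+2e^{-\tau^2/64s^2},\qquad b=\frac{24K\Lambda}{\tau}.$$
*If $K\le\tau/16$, then $K$ may be replaced by $K_0$ in $b$.*

### 3.2 The case of random data

For $\delta\in(0,1]$, define
$$\ell=c_\mu^{-1/d^*},\qquad h=\ell\Big(\frac{\log(2N/\delta)}N\Big)^{1/d^*},\qquad L=d^*\Big(\log\Big(e+\frac\ell s\Big)+\frac{h^2}{s^2}\Big).$$
The length $h$ sets the scale of the largest gaps in the sample, and $\Lambda_S\le CL$ with high probability. This leads to our main result.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, $q\ge1$ and $s^2(d+qL)\le c\tau^2$. With probability at least $1-\delta$, simultaneously for all $K$ and all kernels satisfying Assumption 2.2,*
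$$\mathcal D_q(k)\le C\,\Phi_q\Big(\frac{KL}\tau\Big)+2e^{-\tau^2/64s^2}.$$
*If $K\le\tau/16$, then $K$ may be replaced by $K_0$ in this bound.*

The last term is absorbed by $C\Phi_q(KL/\tau)$ once $s^2\le\tau^2/(128\log(e+\tau/K))$. The theorem improves on (2) in four ways.

- **Order.** A bound of size $\eta$ becomes $q\eta^2$ whenever that is smaller.
- **Sample size.** The factor $N^{-1/d^*}$ becomes $N^{-2/d^*}$ before squaring. Finite-sample effects therefore fade at $N\approx\epsilon^{-d^*/2}$, compared with $N\approx\epsilon^{-d^*}$ in (2).
- **Kernels.** The normal displacement may be unbounded or heavy-tailed, and $K$ may exceed $\tau$.
- **Direction.** Both orders of the arguments are controlled.

Two details of the comparison need comment. First, the factor $d^*$ multiplying $h^2/s^2$ comes from the volume of the $d^*$-dimensional unit ball, which is not tracked in (2). Theorem 3.3 shows that it is needed.

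Second, our range of $q$ contains the earlier one when $s^2L\le cK\tau$, but the ranges are not nested in general. However, the proof of (2) computes with the point obtained by rescaling the normal component of $Y$ to length $r(x)$, which agrees with $\tilde Y$ when $r(x)\le\tau$. For that version of $k^{\mathcal M}$, our bound holds on the whole range $K\le\tau/96$, $q\le1+\tau/(96K)$, assuming only $s^2(d+L)\le c\tau^2$ (Appendix D.2).

### 3.3 A matching lower bound

The rate is already attained on a sphere, by kernels with bounded normal displacement.

**Theorem 3.3.** *Let $\mathcal M\subset\mathbb R^d$ be a $d^*$-dimensional sphere of radius $\tau$. Let $0<c_\mu\le1/(2\operatorname{vol}\mathcal M)$, $0<K\le\tau$ and $\delta=1/8$, and suppose that $s^2(d+L)\le c\tau^2$. There is a measure $\mu$ on $\mathcal M$, whose density has infimum $c_\mu$, with the following properties.*

*(a) There is a kernel, independent of the sample and satisfying $|D(Y)-D(x)|\le K$ almost surely, such that with probability at least $3/4$, for all $q\ge1$,*
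$$D_q\big(\hat p_\epsilon^{k^{\mathcal M}}\|\hat p_\epsilon^k\big)\ge c\,\Phi_q\Big(\frac{KL_0}\tau\Big),\qquad L_0=d^*\Big(\log\Big(e+\frac\ell s\Big)+\frac{(c_\mu N)^{-2/d^*}}{s^2}\Big).$$

*(b) If $c_\mu=1/(2\operatorname{vol}\mathcal M)$ and the kernel may depend on the sample, the same holds with $L$ in place of $L_0$.*

Theorem 3.2 is uniform over kernels, so part (b) shows that its main term is optimal up to a universal constant, logarithms included. The kernels in Theorem 3.3 are built for the purpose, but the quadratic order is also attained by the standard Gaussian choice.

**Proposition 3.4.** *Let $\mu$ be uniform on the unit circle in $\mathbb R^2$ and let $k_x=\mathcal N(x,s^2I_2)$. For every sufficiently small $s$, almost surely,*
$$\liminf_{N\to\infty}D_1\big(\hat p_\epsilon^{k^{\mathcal M}}\|\hat p_\epsilon^k\big)\ge cs^2 .$$

In this example, Theorem 3.2 gives the upper bound $Cs^2\log^2(1/s)$ for large $N$.

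## 4 Beyond the reach: Gaussian smoothing in high dimensions

In high codimension, a draw from $k_x=\mathcal N(x,\sigma^2I_d)$ with $x\in\mathcal M$ lands at distance about $\sigma\sqrt d$ from $\mathcal M$. A bound in terms of $K/\tau$ is then small only if $\sigma\ll\tau/\sqrt d$. Yet a Gaussian vector is nearly orthogonal to all the directions in which $\mathcal M$ bends at the relevant scales. This lets us replace $\sqrt d$ by $W$, where
$$W^2=d^*\log\big(e+d\,\ell^2/s^2\big).$$

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $k_x=\mathcal N(x,\sigma^2I_d)$, where*
$$\max\{s,h\}\le\sigma\le c\tau/W .$$
*If $q\ge1$ and $qs^2L\le c\tau^2$, then with probability at least $1-\delta$,*
$$\mathcal D_q(k)\le Cq\Big(\frac{\sigma L}\tau\Big)^2\min\Big\{1,\frac{W^2}d\Big\}.$$

The ambient dimension enters the hypotheses only through its logarithm. Both $\sigma\sqrt d$ and $s\sqrt d$ may be much larger than $\tau$. Within the permitted range, the bound decreases like $(\log d)/d$. The reason is that $D(Y)$ has relative fluctuations of order $d^{-1/2}$, so projecting onto a level set barely changes the components of $Y$ that interact with the data.

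## 5 Discussion

### 5.1 Related work

The closest work is Farghly et al. (2025). The adapted kernel, the cancellation in (3), and the reduction of the divergence to exponential moments of $\Delta$ are theirs. To our knowledge, (2) is the best previous bound for curved manifolds. Gabriel et al. (2025) study the same smoothed density and prove that it factorises for Gaussian kernels on linear subspaces. Score smoothing is also studied by Scarvelis et al. (2025), Chen (2025) and Zhou et al. (2026).

Small-noise expansions of the population log-density near a manifold appear in Li et al. (2026), Li and Yao (2026) and Brosse and Dalalyan (2026). Our argument works with the empirical density and uses no regularity of the data density.

Two of our techniques have precedents elsewhere. The passage from a bounded log-ratio to a quadratic Rényi bound is familiar from differential privacy (Bun and Steinke, 2016). Azangulov et al. (2024) use Gaussian suprema to show that diffusion noise is nearly orthogonal to the chords of a manifold, and covering sets of chords goes back at least to Baraniuk and Wakin (2009). The proof of Theorem 4.1 applies this idea to the normal components of chords as well.

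### 5.2 Limitations and further investigations

Like (2), our results concern the density (1), and not the law of a discretised reverse diffusion. The lower bound in Theorem 3.3 is a worst case over measures and kernels with $K\le\tau$, and its kernels move points far along the manifold. Symmetric local kernels may enjoy further cancellation. In particular, we do not claim that Theorem 4.1 is optimal in $d$, or when $s\ll\sigma$.

### 5.3 Conclusion

The worst-case gap between generic and manifold-adapted smoothing is of order $\Phi_q(KL/\tau)$, and a second moment of the kernel suffices to achieve it. For Gaussian smoothing, a large ambient dimension improves the guarantee.

## A Notation and standard facts

In the appendices we write $m=d^*$. When $x$ is fixed, we write $r=r(x)$ and $T=D(Y)$ for $Y\sim k_x$. The triangle inequality in $L^2$ and the bound $0\le\mathbb ET\le r$ give
$$|r-D(x)|\le K,\qquad\mathbb E(T-r)^2=2r(r-\mathbb ET)\le2\operatorname{Var}T. \tag{4}$$

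**Geometry.** Let $N_p$ be the normal space at $p\in\mathcal M$ and $\Pi_p^\perp$ the orthogonal projection onto it. If $p$ is a nearest point to $y$ in $\mathcal M$, then $y-p\in N_p$. For $p,z\in\mathcal M$,
$$|\Pi_p^\perp(z-p)|\le\frac{|z-p|^2}{2\tau},\qquad\|\Pi_p^\perp-\Pi_z^\perp\|_{\rm op}\le\frac{|z-p|}\tau. \tag{5}$$
The first bound is Theorem 4.18 of Federer (1959). It implies $D(p+t\nu)=|t|$ for unit $\nu\in N_p$ and $|t|\le\tau$. The second follows from the bound $\sin(\vartheta/2)\le|z-p|/2\tau$ on the largest angle $\vartheta$ between the two tangent spaces (Boissonnat et al., 2019).

The volume $\omega_m$ of the unit $m$-ball satisfies $(2/\sqrt m)^m\le\omega_m\le(2\pi e/m)^{m/2}$. Lemma 5.3 of Niyogi et al. (2008) gives
$$\operatorname{vol}(\mathcal M\cap B(p,u))\ge\omega_mu^m(1-u^2/4\tau^2)^{m/2}\qquad(p\in\mathcal M,\ u\le\tau/2).$$
For the same $p$ and $u$, it follows that
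$$\mu(B(p,u))\ge\Big(\frac u{\sqrt m\,\ell}\Big)^m. \tag{6}$$
In particular $\tau\le2\sqrt m\,\ell$. By packing, for $u\le\tau$ the manifold has a $u$-net of size at most $(2\sqrt m\,\ell/u)^m$.

**Probability.** We use $D_q(P\|Q)=\frac1{q-1}\log\mathbb E_P(\mathrm dP/\mathrm dQ)^{q-1}$, with $D_1$ the Kullback–Leibler divergence. It is nondecreasing in $q$ and satisfies data processing (van Erven and Harremoës, 2014). We also use the following facts (Boucheron et al., 2013; Vershynin, 2018).

- If $|X|\le b$, then $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2b^2/2$.
- If $\mathbb Ee^{X^2/b^2}\le2$, then $\mathbb E|X|\le b$ and $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le C\lambda^2b^2$.
- If $X$ is a $1$-Lipschitz function of $Z\sim\mathcal N(0,I_d)$, then $\operatorname{Var}X\le1$ and $\mathbb P(X-\mathbb EX\ge t)\le e^{-t^2/2}$ for $t\ge0$.

## B Lemmata

Throughout this section, $\Lambda\ge\Lambda_S$.

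### B.1 Controlling the log-density ratio

We begin with the convexity estimate described in Section 2.2.

**Lemma B.1.** *Let $g:\mathbb R\to\mathbb R$ be convex, with $g\le0$ on $[-a,a]$ and $g(0)\ge-B$. Then $g(t)\ge-B(1+t/a)$ for $t\ge0$. Moreover, if $0\le u\le a/2$, $t\ge0$ and $g(t)\le0$, then*
$$|g(t)-g(u)|\le3B|t-u|/a .$$

*Proof.* Every chord over a subinterval of $[0,\infty)$ has slope at least $(g(0)-g(-a))/a\ge-B/a$. This proves the first claim and bounds the slope between $u$ and $t$ from below. With $t'=\max\{t,a\}$, that slope is at most
$$\frac{g(t')-g(u)}{t'-u}\le\frac{3B/2}{a/2}=\frac{3B}{a}.\qquad\square$$

**Lemma B.2.** *Let $r\le\max\{\tau,D(y)\}$ and let $\tilde y$ be a nearest point to $y$ in $\mathcal M_r$. There are $p\in\mathcal M$ and a unit $\nu\in N_p$ with $y=p+D(y)\nu$ and $\tilde y=p+r\nu$.*

*Proof.* Write $y=p'+D(y)\nu'$, with $p'$ a nearest point and $\nu'$ a unit normal. Then $p'+r\nu'\in\mathcal M_r$. Since $D$ is $1$-Lipschitz, it follows that $|y-\tilde y|=|D(y)-r|$. Label $y,\tilde y$ as $y_1,y_2$ so that $D(y_1)\le D(y_2)$, and let $p\in\mathcal M$ be nearest to $y_1$. Then
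$$D(y_2)\le|y_2-p|\le|y_2-y_1|+|y_1-p|=D(y_2).$$
So $p$ is also nearest to $y_2$, and $y_1$ lies on the segment $[p,y_2]$. $\square$

**Lemma B.3.** *We have $-\Lambda(1+D/\tau)\le G\le0$ on $\mathbb R^d$, and*
$$|\Delta(x)|\le\begin{cases}3\sqrt2\,K_0\Lambda/\tau,&r(x)\le\tau/2,\\ 3\Lambda r(x)/\tau,&r(x)>\tau/2.\end{cases}$$

*Proof.* For $p\in\mathcal M$ and a unit $\nu\in N_p$, set
$$g_{p,\nu}(t)=\log\frac1N\sum_i\exp\Big(-\frac{|x_i-p|^2-2t\langle\nu,x_i-p\rangle}{2s^2}\Big). \tag{7}$$
This function is convex, and it equals $G(p+t\nu)$ whenever $D(p+t\nu)=|t|$. Lemma B.1 thus applies with $a=\tau$ and $B=\Lambda$, which gives the bound on $G$.

If $r\le\tau/2$, Lemmas B.1 and B.2 give $|G(Y)-G(\tilde Y)|\le3\Lambda|T-r|/\tau$ for every value of $T$, and we conclude by (4). If $r>\tau/2$, we use that both $\mathbb EG(Y)$ and $\mathbb EG(\tilde Y)$ lie in $[-\Lambda(1+r/\tau),0]$. $\square$

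We also record a standard property of Gaussian mixtures (compare Jiang and Zhang, 2009).

**Lemma B.4.** *The function $U=(D^2-2s^2G)^{1/2}$ is $1$-Lipschitz.*

*Proof.* Let $w_i\propto e^{-|y-x_i|^2/2s^2}$ be probability weights. Then
$$U(y)^2=\sum_iw_i|y-x_i|^2+2s^2\sum_iw_i\log(Nw_i)\ge\sum_iw_i|y-x_i|^2 .$$
Hence $|\nabla U^2|=2|\sum_iw_i(y-x_i)|\le2U$. $\square$

### B.2 Concentration near the manifold

The next lemma applies to both functions in (3). Its proof also shows that they are integrable.

**Lemma B.5.** *Suppose that $s^2(d+\Lambda)\le\tau^2/512$ and let $R=\max\{\tau/2,8K\}$. If $f_0\ge\exp(-r^2/2s^2-\Lambda(1+r/\tau))$ pointwise, then*
$$\int_{\{r>R\}}e^{-3r(x)^2/8s^2}\,\mathrm dx\le e^{-\tau^2/64s^2}\int f_0 .$$

*Proof.* For $u\ge0$, we have
$$\frac{\Lambda u}\tau\le\frac{u^2}{16s^2}+\frac{4s^2\Lambda^2}{\tau^2}\le\frac{u^2}{16s^2}+\Lambda .$$
On a cube of side $2s$ centred on $\mathcal M$, (4) gives $r^2\le2K^2+2s^2d$. Therefore
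$$\int f_0\ge(2s)^d\exp\Big(-\frac{9K^2}{8s^2}-\frac{9d}8-2\Lambda\Big).$$

Next, Lemma B.3 gives $G\ge-2\Lambda-D^2/16s^2$. Since $|x-x_i|\ge D(x)$,
$$e^{-D(x)^2/8s^2}\le e^{2\Lambda}e^{-D(x)^2/16s^2+G(x)}\le\frac{e^{2\Lambda}}N\sum_ie^{-|x-x_i|^2/16s^2}.$$
Using $r^2\ge D^2/2-K^2$, we obtain $\int e^{-r^2/4s^2}\le e^{K^2/4s^2+2\Lambda}(16\pi s^2)^{d/2}$. Consequently,
$$\frac{\int e^{-r^2/4s^2}}{\int f_0}\le\exp\Big(\frac{2K^2}{s^2}+4(d+\Lambda)\Big)\le e^{R^2/16s^2}.$$
On $\{r>R\}$ we have $e^{-3r^2/8s^2}\le e^{-R^2/8s^2}e^{-r^2/4s^2}$. The claim follows because $R\ge\tau/2$. $\square$

### B.3 From log-ratios to Rényi divergence

**Lemma B.6.** *Let $P,Q$ be probability measures with $\mathrm dQ/\mathrm dP\propto e^{\Delta}$, let $F$ be an event, and put*
$$\beta=\max\{1,q-1\},\qquad\Delta_0=\Delta\mathbf 1_{F^c},\qquad\zeta=\mathbb E_P\big[e^{\beta(b+|\Delta|)}\mathbf 1_F\big].$$

*(i) If $|\Delta_0|\le b$, then $D_q(P\|Q)\le\min\{2b,qb^2\}+2\zeta$.*

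*(ii) If $\mathbb E_Pe^{\Delta_0^2/b^2}\le2$, then $D_q(P\|Q)\le Cqb^2+2\zeta$.*

*Proof.* Let $\psi(\lambda)=\log\mathbb E_Pe^{\lambda\Delta}$, and define $\psi_0$ likewise from $\Delta_0$. For $|\lambda|\le\beta$, Jensen's inequality gives $\psi_0(\lambda)\ge-\beta b$ in both cases. Thus $e^{\psi(\lambda)}\le e^{\psi_0(\lambda)}(1+\zeta)$, and
$$D_q(P\|Q)\le D_{1+\beta}(P\|Q)=\psi(1)+\frac{\psi(-\beta)}\beta\le\psi_0(1)+\frac{\psi_0(-\beta)}\beta+2\zeta .$$
The mean of $\Delta_0$ cancels in $\psi_0(1)+\psi_0(-\beta)/\beta$. This sum is therefore at most $(1+\beta)b^2/2$ in case (i) and $C(1+\beta)b^2$ in case (ii), and $1+\beta\le2q$. In case (i) it is also at most $2b$. $\square$

### B.4 Coverage by a random sample

**Lemma B.7.** *Under Assumption 2.1, if $s^2L\le\tau^2/256$, then $\Lambda_S\le289L$ with probability at least $1-\delta$.*

*Proof.* Let $u=8\sqrt m\max\{s,h\}\le\tau/2$ and $w=(u/\sqrt m\,\ell)^m$. Then $w\ge8\log(2N/\delta)/N$ and $w\ge8(s/\ell)^m$. Take a $2u$-net of $\mathcal M$ with at most $1/w\le N$ points.

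By (6) and the multiplicative Chernoff bound, the $u$-ball about a net point has empirical mass below $w/2$ with probability at most $e^{-Nw/8}\le\delta/2N$. So with probability at least $1-\delta$, every ball $B(p,3u)$ with $p\in\mathcal M$ has empirical mass at least $w/2$. On this event,
$$-G(p)\le\frac{9u^2}{2s^2}+\log\frac2w\le288m\Big(1+\frac{h^2}{s^2}\Big)+m\log\frac\ell s\le289L.\qquad\square$$

## C Proofs for the main results

### C.1 Proofs of Proposition 3.1 and Theorem 3.2

Let $F=\{r>R\}$, with $R$ as in Lemma B.5. Lemma B.3 gives $|\Delta|\le b$ on $F^c$. If $K\le\tau/16$, then $R=\tau/2$, so this remains true with $K_0$ in place of $K$ in $b$.

On $F$, both $b$ and $|\Delta|$ are at most $3\Lambda r/\tau\le6\Lambda r^2/\tau^2$. Hence
$$\beta(b+|\Delta|)\le12q\Lambda r^2/\tau^2\le r^2/8s^2 .$$
Since $f,\tilde f\le e^{-r^2/2s^2}$, Lemma B.5 gives $\zeta\le e^{-\tau^2/64s^2}$ under either smoothed density. Applying Lemma B.6(i) to $\Delta$ and to $-\Delta$ proves Proposition 3.1.

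Theorem 3.2 follows by taking $\Lambda=289L$ on the event of Lemma B.7, which does not depend on the kernel. $\square$

### C.2 Proof of Theorem 3.3

We work on the event $\Lambda_S\le289L$, which has probability at least $7/8$. For $p\in\mathcal M$, put
$$a_i=\frac{|x_i-p|^2}{2s^2},\qquad A(p)=\frac{\sum_ia_ie^{-2a_i}}{\sum_ie^{-2a_i}}.$$
We first construct, for each $p$, a kernel with divergence at least $c\,\Phi_q(KA(p)/\tau)$. We then choose $\mu$ and $p$.

**Step 1: the kernel.** Let $\nu$ be the unit vector from $p$ towards the centre of the sphere. Then $\langle\nu,x_i-p\rangle=|x_i-p|^2/2\tau$, so (7) becomes
$$g(t)=\log\frac1N\sum_ie^{-(1-t/\tau)a_i}.$$
By convexity, $g'(t)\ge g'(-\tau)=A(p)/\tau$ for $t\ge-\tau$.

Split the tube $\{D\le3\tau/4\}$ into mirror images $E_+$ and $E_-$ by a hyperplane through the centre. Let $\kappa=K/48$ and $t_x=D(x)+2\kappa$. For $x\in E_\varsigma$, where $\varsigma=\pm1$, let $k_x$ be uniform on the two points
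$$p+(\varsigma\kappa+t_x)\nu,\qquad p+(\varsigma\kappa-t_x)\nu .$$
Outside the tube, let $k_x$ be the point mass at $x$. Then $|D(Y)-D(x)|\le3\kappa=K/16$ always.

In the tube, $r^2=t_x^2+\kappa^2<\tau^2$, and Lemma B.2 shows that $k_x^{\mathcal M}$ is uniform on $p\pm r\nu$. So $P=\hat p_\epsilon^{k^{\mathcal M}}$ gives $E_+$ and $E_-$ the same mass $w/2$. Lemma B.5, applied with $K/16$, gives $w\ge1/2$. For $x\in E_+$ with mirror image $x'$,
$$\log\frac{f(x)}{f(x')}=\frac12\sum_\pm\big[g(\pm t_x+\kappa)-g(\pm t_x-\kappa)\big]\ge\frac{2\kappa A(p)}\tau .$$
Hence $Q=\hat p^k_\epsilon$ satisfies $Q(E_\pm)=ve^{\pm\theta}/(2\cosh\theta)$ for some $v\in(0,1)$ and $\theta\ge\kappa A(p)/\tau$.

**Step 2: the divergence.** For $q>1$, let
$$J=\log\cosh\theta+\frac{\log\cosh((q-1)\theta)}{q-1}.$$
Apply data processing to the partition into $E_+$, $E_-$ and the rest of space. Hölder's inequality and the weighted arithmetic–geometric mean inequality then give
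$$\begin{aligned}e^{(q-1)D_q(P\|Q)}&\ge w^qv^{1-q}e^{(q-1)J}+(1-w)^q(1-v)^{1-q}\\&\ge\big(we^{(q-1)J/q}+1-w\big)^q\ge e^{w(q-1)J}.\end{aligned}$$
For $q=1$, the same partition gives $D_1(P\|Q)\ge w\log\cosh\theta$. Since $\log\cosh t\ge\frac25\min\{t,t^2\}$ for $t\ge0$, we obtain for all $q\ge1$
$$D_q(P\|Q)\ge\tfrac1{10}\Phi_q\big(KA(p)/48\tau\big). \tag{8}$$

**Step 3: the measure.** Since $\tau\le2\sqrt m\,\ell$, the hypothesis gives $s,h\le2\sqrt c\,\ell$. By taking $c$ small, we may therefore assume that $\ell/s$ and $N$ exceed any universal constant. Put $L_1=m\log(\ell/s)$ and $u=\frac s4\sqrt{L_1}\le\sqrt c\,\tau$, and fix $o\in\mathcal M$.

Let $\mu$ consist of $c_\mu\operatorname{vol}$ together with the remaining mass, at least $1/2$, spread uniformly on the cap $\mathcal M\cap B(o,u/2)$. A cap of Euclidean radius $t$ has volume at most $\omega_m(\pi t/2)^m$. So for $p\in\mathcal M$,
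$$\mu(B(p,t))\le\Big(\frac{7t}{\sqrt m\,\ell}\Big)^m\quad\text{whenever }B(p,t)\cap B(o,u/2)=\emptyset. \tag{9}$$

**Step 4: the logarithmic term.** Take $p$ with $|p-o|=2u$. By (9), as $\ell/s$ is large,
$$\mu(B(p,u))\le e^{-L_1}\big(\tfrac74\sqrt{\log(\ell/s)}\big)^m\le e^{-3L_1/4}.$$
By the inequalities of Markov and Hoeffding, with probability at least $7/8$ the empirical mass of $B(p,u)$ is at most $16e^{-3L_1/4}$ and that of $B(o,u/2)$ is at least $1/4$.

Points in the latter ball have $2a_i\le(5u/2s)^2\le L_1/2$. Thus $B(p,u)$ carries at most a fraction $64e^{-L_1/4}\le1/2$ of $\sum_ie^{-2a_i}$. It follows that $A(p)\ge u^2/4s^2=L_1/64$.

**Step 5: the sample-size term.** Take $p$ antipodal to $o$ and $t=\frac17\sqrt m\,\ell(8N)^{-1/m}\le\sqrt c\,\tau$. By (9), the ball $B(p,t)$ contains no data with probability at least $7/8$. In that case
$$A(p)\ge\frac{t^2}{2s^2}\ge\frac{cm\,(c_\mu N)^{-2/m}}{s^2}.$$
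Choose $p$ as in Step 4 or as here, according to which term of $L_0$ is larger. This choice is deterministic, and (8) proves (a).

For (b), put $\chi=(\log N)/4N$ and $t=\frac1{14}\sqrt m\,\ell\chi^{1/m}\le\sqrt c\,\tau$. Take a maximal family of disjoint $t$-balls centred in the hemisphere opposite $o$. The doubled balls cover this hemisphere, which has mass $1/4$, and each has mass at most $\chi$ by (9). So the family has at least $N/\log N$ members.

Each ball is empty with probability at least $(1-\chi)^N\ge N^{-1/2}$. These events are pairwise negatively correlated, because $(1-a-a')^N\le(1-a)^N(1-a')^N$ for disjoint sets of masses $a,a'$. By Chebyshev's inequality, some ball is empty with probability at least $1-(\log N)/\sqrt N\ge7/8$. Its centre satisfies $A(p)\ge t^2/2s^2\ge cmh^2/s^2$. Using this point or that of Step 4, according to which term of $L$ is larger, proves (b). $\square$

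### C.3 Proof of Theorem 4.1

We work on the event of Lemma B.7 and set $\Lambda=289L$. Write $Y=x+\sigma Z$, so that $K\le\sigma\sqrt d$ and $K_0\le\sigma$. We fix a large universal constant $C_1$, and then take $c$ small.

If $d\le C_1W^2$, Proposition 3.1 applies with $K_0$. Its remainder is at most $128\sigma^2/\tau^2$, so the theorem follows. Assume from now on that $d>C_1W^2$, and put
$$\eta=\frac{\sigma W\Lambda}{\tau\sqrt d},\qquad\Theta=\frac{\tau\sqrt d}s,\qquad\rho=s\Theta^{-5}.$$
We must show that $\mathcal D_q(k)\le Cq\eta^2$. Since $s\le c\tau/\sqrt m\le2c\ell$ and $\max\{s,h\}\le\sigma$, we have
$$\Theta\le d\ell^2/s^2\le e^{W^2/m},\qquad\Lambda/\Theta\le\eta\le\Lambda,\qquad s^2\Lambda\le C\sigma^2W^2. \tag{10}$$

**Step 1: a norm in which the noise is short.** Let $\mathcal A$ consist of the vectors
$$\frac{z-p}{|z-p|+\rho}\qquad\text{and}\qquad\frac{2\tau\,\Pi_p^\perp(z-p)}{|z-p|^2+\rho^2},\qquad p,z\in\mathcal M .$$
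By (5), they have length at most one. Define
$$\|v\|_*=\max\Big\{\sup_{a\in\mathcal A}|\langle a,v\rangle|,\ \frac{|v|}{\sqrt d}\Big\}\le|v|,\qquad H(x)=\min_{z\in\mathcal M}\|x-z\|_* .$$
By construction, for $p,z\in\mathcal M$,
$$|\langle v,z-p\rangle|\le\|v\|_*(|z-p|+\rho)\qquad(v\in\mathbb R^d), \tag{11}$$
$$2|\langle v,z-p\rangle|\le\frac{\|v\|_*}\tau(|z-p|^2+\rho^2)\qquad(v\in N_p). \tag{12}$$

The map $y\mapsto y/(|y|+\rho)$ is $\rho^{-1}$-Lipschitz. The map $y\mapsto y/(|y|^2+\rho^2)$ is $\rho^{-2}$-Lipschitz and bounded by $1/2\rho$. By (5), moving $p$ and $z$ by at most $u$ therefore moves the vectors above by at most $5\tau u/\rho^2$.

Take a $u$-net of $\mathcal M$ with $u=s\Theta^{-11}/5$. By (6) and (10), it yields a $d^{-1/2}$-net of $\mathcal A$ with at most $e^{CW^2}$ elements. The bound on the maximum of finitely many Gaussians gives $\mathbb E\|Z\|_*\le CW$. Gaussian concentration then gives
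$$\mathbb E\|Z\|_*^2\le CW^2,\qquad\mathbb Ee^{\|Z\|_*^2/8}\le e^{CW^2},\qquad\mathbb P(\sigma\|Z\|_*>\tau/100)\le e^{-4W^2}. \tag{13}$$

**Step 2: global bounds on $G$.** Let $p\in\mathcal M$ be any Euclidean nearest point to $y$, and let $v=y-p$. For $z\in\mathcal M$, we have $|p-z|^2\le2\langle y-z,p-z\rangle$. With (11), this gives
$$|p-z|\le2\|y-z\|_*+\rho,\qquad\text{and hence}\qquad\|v\|_*\le3H(y)+\rho. \tag{14}$$
Consider the convex function
$$\gamma(\lambda)=\log\frac1N\sum_i\exp\Big(-\frac{|x_i-p|^2-2\lambda\langle v,x_i-p\rangle}{2s^2}\Big),$$
which has $\gamma(1)=G(y)$ and $\gamma(0)\ge-\Lambda$. By (12), $\gamma(\lambda)\le\rho^2/2s^2\le\Lambda$ for $|\lambda|\le\tau/\|v\|_*$. So Lemma B.1 applies to $\gamma-\Lambda$, with $a=\tau/\|v\|_*$ and $B=2\Lambda$. In particular,
$$G(y)\ge-2\Lambda(1+\|v\|_*/\tau). \tag{15}$$

From now on, $p$, $v$ and $\gamma$ refer to $y=Y$, and $\tilde v$ is the corresponding normal vector for $\tilde Y$. We claim that
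$$\|\tilde v\|_*\le C\big(H(Y)+|T-r|+\rho\big). \tag{16}$$
There are three cases.

- If $T\ge r$, then $|\tilde Y-Y|=T-r$. We apply (14) with $H(\tilde Y)\le H(Y)+|\tilde Y-Y|$.
- If $T<r$ and $\|v\|_*\ge T/2$, then $\|\tilde v\|_*\le r\le r-T+2\|v\|_*$, and we apply (14) to $v$.
- If $T<r$ and $\|v\|_*<T/2$, then (11) gives $|p+\lambda v-z|^2\ge\lambda^2T^2-(\lambda\|v\|_*+\rho)^2$ for $z\in\mathcal M$ and $\lambda\ge0$. Thus $D(p+\lambda v)\ge r$ for $\lambda=(r+\rho)/(T-\|v\|_*)$. The segment from $Y$ to this point meets $\mathcal M_r$, so $|\tilde Y-Y|\le(\lambda-1)T\le2(r-T+\|v\|_*+\rho)$. We conclude as in the first case.

Now $H(Y)\le H(x)+\sigma\|Z\|_*$ and $\sigma W\le\tau$. Combining (4) and (13)–(16),
$$|G(x)|+|\mathbb EG(Y)|+|\mathbb EG(\tilde Y)|\le C\Lambda\big(1+H(x)/\tau\big). \tag{17}$$

**Step 3: concentration of $H$.** Write $H=H(x)$ and let $z_0\in\mathcal M$ attain it. Comparing with a nearest point to $x$ gives $r^2\le D(x)^2+\sigma^2d$. In the other direction,
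$$T^2=|x-p|^2+\sigma^2|Z|^2+2\sigma\langle Z,x-z_0\rangle-2\sigma\langle Z,p-z_0\rangle .$$
By (11) and (14), $|\langle Z,p-z_0\rangle|\le2\|Z\|_*(H+\sigma\|Z\|_*+\rho)$. Taking expectations and using $|x-p|\ge D(x)$, we obtain
$$|r^2-D(x)^2-\sigma^2d|\le C\sigma W(H+\sigma W).$$

Let $P$ be either smoothed density. By this estimate, (3), (10) and (17), we have $P\propto e^{\varphi}\hat p_\epsilon$ with
$$|\varphi|\le\frac{C\sigma W(H+\sigma W)}{s^2}\le\frac{H^2}{16s^2}+\frac{C\sigma^2W^2}{s^2}.$$
A draw from $\hat p_\epsilon$ has the form $x_i+sZ$, and $H(x_i+sZ)\le s\|Z\|_*$. Jensen's inequality and (13) give $\mathbb E_{\hat p_\epsilon}e^\varphi\ge e^{-C\sigma^2W^2/s^2}$. Using (13) once more,
$$\mathbb E_Pe^{H^2/16s^2}\le e^{C\sigma^2W^2/s^2}. \tag{18}$$
By Jensen's inequality, this implies $\mathbb E_Pe^{H^2/(C\sigma^2W^2)}\le2$ for a larger $C$.

**Step 4: the log-ratio where $H(x)\le\tau/100$.** We show that on this set
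$$|\Delta(x)|\le C\eta\Big(1+\frac{H(x)}{\sigma W}\Big). \tag{19}$$

First, $r\le D(x)+\sigma\sqrt d\le\sqrt d\,(H+\sigma)\le\tau\sqrt d$. For a lower bound, take an $s$-net of $\mathcal M$ with at most $e^{W^2}$ points. If $T\le\sigma\sqrt d/8$, then $Y$ is within $\sigma\sqrt d/4$ of a net point. This has probability at most
$$e^{W^2}(2\pi)^{-d/2}\omega_d(\sqrt d/4)^d\le e^{W^2}2^{-d}\le\tfrac12 .$$
Hence $r\ge\sigma\sqrt d/16$. Since $\mathbb ET\ge r-\sigma$, Gaussian concentration gives $\mathbb P(T<r/2)\le e^{-4W^2}$ for large $C_1$. By (10) and (13), the event
$$E=\{T\ge r/2,\ \sigma\|Z\|_*\le\tau/100\}$$
has $\mathbb P(E^c)\le2\Theta^{-4}$. Lemma B.3 and the Cauchy–Schwarz inequality show that $E^c$ contributes at most $C\Lambda\sqrt d\,\Theta^{-2}\le C\eta$ to $|\Delta(x)|$.

On $E$, (14) gives $\|v\|_*\le\tau/8$. We apply Lemma B.1 to $\gamma-\Lambda$ at the points $1$ and $r/T\le2$ to get
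$$|G(Y)-\gamma(r/T)|\le\frac{12\Lambda\|v\|_*|T-r|}{\tau r}.$$
By (4), (13) and (14), the right side has expectation at most $C\Lambda(H+\sigma W)/(\tau\sqrt d)$. To prove (19), it therefore suffices to show that on $E$,
$$|G(\tilde Y)-\gamma(r/T)|\le6/\Theta. \tag{20}$$

If $T\ge r$, we choose $p$ as in Lemma B.2 and the left side vanishes. Otherwise, put
$$\nu=v/T,\qquad Y^\circ=p+r\nu,\qquad t=r-T\le r/2,\qquad w=\tilde Y-Y .$$
Note that $\rho\le r$ and $(r+\rho)/T\le4$. By (12), $D(p+(r+\rho)\nu)^2\ge(r+\rho)^2-\rho^2\ge r^2$. It follows that $|w|\le t+\rho$, and so $|w|^2\le t^2+2r\rho$. On the other hand,
$$r^2\le|\tilde Y-p|^2=T^2+2T\langle\nu,w\rangle+|w|^2,$$
which gives $\langle\nu,w\rangle\ge t-2\rho$. Thus $|\tilde Y-Y^\circ|^2=|w-t\nu|^2\le4r\rho$.

Lemma B.3 gives $U(\tilde Y)\le r+\tau\le2\tau\sqrt d$. By Lemma B.4,
$$|G(\tilde Y)-\gamma(r/T)|=\frac{|U(\tilde Y)^2-U(Y^\circ)^2|}{2s^2}\le\frac{6\tau\sqrt d\,\sqrt{r\rho}}{s^2}\le6\Theta^{3/2}\Big(\frac\rho s\Big)^{1/2}=\frac6\Theta .$$
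This proves (20), and hence (19).

**Step 5: conclusion.** Let $F=\{H>\tau/100\}$. By Step 3 and (19), Lemma B.6(ii) applies with $b=C\eta$ under either density. On $F$, (10), (17) and the hypothesis $qs^2L\le c\tau^2$ give
$$\beta(b+|\Delta|)\le Cq\Lambda H^2/\tau^2\le H^2/32s^2 .$$
By (18) and $s\le\sigma\le c\tau/W$,
$$\zeta\le\exp\Big(\frac{C\sigma^2W^2}{s^2}-\frac{\tau^2}{32\cdot10^4s^2}\Big)\le e^{-2W^2}\le\eta^2 .$$
Therefore $\mathcal D_q(k)\le Cq\eta^2$. $\square$

## D Proofs of other results

### D.1 Proof of Proposition 3.4

Let $\vartheta_i$ be the angle between $y$ and $x_i$. Then $G(y)=\log\frac1N\sum_ie^{-|y|(1-\cos\vartheta_i)/s^2}$. Laplace's method gives
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-t(1-\cos\vartheta)}\,\mathrm d\vartheta=(2\pi t)^{-1/2}\big(1+O(1/t)\big).$$
For fixed small $s$, the uniform law of large numbers then shows that almost surely, for all large $N$,
$$G(y)=g_0-\tfrac12\log|y|+O(s^2)\quad\text{on }\{D\le1/2\},\qquad g_0=\log(s/\sqrt{2\pi}).$$
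The implied constant is universal. In particular $\Lambda_S\le2\log(1/s)$.

Write $|x|=1+su$ and $P=\hat p_\epsilon^{k^{\mathcal M}}$. By (4), $r/s$ is within $\sqrt2$ of $|u|$. On $\{r\le1/2\}$, we have $\tilde f=e^{g_0+O(1)}e^{-r^2/2s^2}$, and this set has $P$-mass at least $1/2$ by Lemma B.5. Integration in polar coordinates shows that $P(u\in I)$ is bounded below, uniformly in $s$, for each fixed interval $I\subset[-1,1]$ of positive length.

For $|u|\le1$, we have $|Y|-1=s(u+Z_1)+O(s^2|Z|^2)$, where $Z_1$ is the radial component of $Z$. The event $D(Y)>1/2$ has probability at most $e^{-c/s^2}$, and by Lemma B.3 it contributes $o(s)$ to $\Delta$. Off this event, $|\tilde Y|-1=r\operatorname{sign}(|Y|-1)$. Hence, uniformly in $|u|\le1$ as $s\to0$,
$$\Delta(x)=-\frac s2\Big(u-\sqrt{1+u^2}\;\mathbb E\operatorname{sign}(u+Z_1)\Big)+o(s).$$

The bracket is odd in $u$, with derivative $1-\sqrt{2/\pi}>0$ at zero. So there is a fixed interval $I$ with $\Delta\le-cs$ on $\{u\in I\}$ and $\Delta\ge cs$ on $\{-u\in I\}$. On at least one of these sets, $\mathrm d\hat p^k_\epsilon/\mathrm dP$ differs from $1$ by at least $cs/2$. The total variation distance is thus at least a constant times $s$, and Pinsker's inequality completes the proof. $\square$

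### D.2 The normal-rescaling version of the adapted kernel

Write $Y=p+T\nu$, with $p$ a nearest point and $\nu$ a unit normal, and let $Y^\circ=p+r\nu$. This is the point used in Lemma D.1 of Farghly et al. (2025). Suppose that
$$K\le\tau/96,\qquad q\le1+\tau/(96K),\qquad s^2(d+\Lambda)\le\tau^2/512 .$$
We show that the bound of Proposition 3.1 holds when $k_x^{\mathcal M}$ is the law of $Y^\circ$. Together with Lemma B.7, this proves the claim in Section 3.2.

The unnormalised density is now $f^\circ=\exp(-r^2/2s^2+\mathbb Eg_{p,\nu}(r))$. It satisfies the hypothesis of Lemma B.5, by Lemma B.1. The log-ratio is
$$\Delta^\circ=\log(f/f^\circ)=\mathbb E\big[U(Y^\circ)^2-U(Y)^2\big]/2s^2 .$$
On $\{r\le\tau/2\}$, the proof of Lemma B.3 is unchanged.

On $F=\{r>\tau/2\}$, we have $K\le r/48$, and Lemma B.3 gives $\mathbb EU(Y)^2\le(1+\frac{12}{512})r^2$. By Lemma B.4 and (4),
$$|\Delta^\circ|\le\frac{\sqrt2K\,(\mathbb EU(Y)^2)^{1/2}+K^2}{s^2}\le\frac{3Kr}{2s^2}.$$
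Since $\beta K\le\tau/96$, we get $\beta|\Delta^\circ|\le r^2/32s^2$ and $\beta b\le\Lambda/4\le r^2/512s^2$ on $F$. Also $f,f^\circ\le e^{-r^2/2s^2+|\Delta^\circ|}$. Hence
$$\max\{f,f^\circ\}\,e^{\beta(b+|\Delta^\circ|)}\le e^{-3r^2/8s^2}\quad\text{on }F .$$
Lemmas B.5 and B.6(i) now give the bound in both directions. $\square$
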